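\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MI}{\operatorname{MI}}

\title[Random designs for mixed H\"older functions]{Random designs for mixed H\"older function approximation: exact rates in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well a function of mixed H\"older--Zygmund smoothness $\alpha>0$ on $[0,1]^d$ can be approximated in $L^\infty$ from its values at $n$ random points. The points are chosen without looking at the function, and the error is measured in expectation for each fixed function. Sparse grids have error $\sim n^{-\alpha}(\log n)^{(d-1)(\alpha+1)}$, which was recently shown to be optimal among deterministic methods. We prove that for $d\ge3$ a randomly thinned sparse grid improves on this by the factor
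$$
(\log n)^{(d-2)\min\{\alpha,1/2\}},
$$
divided by $\log\log n$ when $\alpha=1/2$, and that no random choice of points has a better order. For $\alpha>1/2$, neither does any adaptive randomized method that uses $n$ linear measurements. In contrast, we prove for every $d\ge2$ that the best order attainable from independent uniform points is exactly that of sparse grids.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction}
For $0<\alpha<1$, a function on $[0,1]^2$ is mixed H\"older when it is $\alpha$-H\"older in each variable and its alternating sum over the corners of any axis-parallel rectangle $R$ is bounded by a multiple of $|R|^\alpha$. In order to treat all dimensions $d\ge2$ and all exponents $\alpha>0$ together, put $q=\lfloor\alpha\rfloor+1$, and let $\delta_{i,h}$ be the difference operator with step $h$ in the $i$-th variable.

\begin{definition}
The class $\B$ consists of the continuous functions $f:[0,1]^d\to[-1,1]$ such that
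$$
\Big|\Big(\prod_{i\in e}\delta_{i,h_i}^q\Big)f(x)\Big|\le\prod_{i\in e}|h_i|^\alpha
$$
for every nonempty $e\subseteq\{1,\ldots,d\}$, whenever all points involved lie in $[0,1]^d$.
\end{definition}

For $0<\alpha<1$ these are the $(1,\alpha)$-mixed H\"older functions of \cite{Marshall2019} that are bounded by $1$. In general, $\B$ is a unit ball of the mixed H\"older--Zygmund space $\mathbf H^\alpha_\infty$, see \cite{DTU}. For $\alpha=1$ this space is larger than the mixed Lipschitz space, to which our upper bounds apply but our lower bounds do not.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $d$ and $\alpha$, and $a\sim b$ if $a\lesssim b\lesssim a$. The letters $c$ and $C$ denote positive constants of this kind.

\subsection{Motivation}
The sparse grid method of Smolyak \cite{Smolyak}, surveyed in \cite{BG,DTU}, recovers every $f\in\B$ from $n$ function values with uniform error $\lesssim\varepsilon_n$, where
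$$
\varepsilon_n:=n^{-\alpha}(\log n)^{(d-1)(\alpha+1)}.
$$
The dimension enters this rate only through the power of the logarithm, and for $d\ge3$ it was long unknown whether that power can be lowered. K\"a{\ss}emodel, Pozharska and Ullrich \cite[Theorem 1]{KPU} have now shown that no deterministic method lowers it, even one that uses $n$ arbitrary linear measurements and is applied only to periodic functions.

Marshall \cite{Marshall2018,Marshall2019} proposed replacing the sparse grid by independent uniformly random points. For $\alpha\le 1$ and each fixed mixed H\"older function, his randomized Kaczmarz method has $L^2$ error $\lesssim\varepsilon_n(\log n)^{\alpha+1/2}$ with high probability. On the basis of experiments he suggested that some of these logarithms are unnecessary and that a similar bound holds in $L^\infty$. He also raised the problem of treating smoother functions. Two questions follow. What is the true uniform rate for independent samples? And can any form of random sampling beat a sparse grid?

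Known results point in both directions. On isotropic classes, randomization does not improve the order of approximation from function values \cite{Mathe,Heinrich}, and on isotropic H\"older classes independent points lose a logarithmic factor in $L^\infty$ \cite{KNS}. On mixed Sobolev classes, Byrenheid, Kunsch and Nguyen \cite{BKN} showed that randomization does help in $L^\infty$, but their algorithms measure Gaussian combinations of Fourier coefficients. We refer to \cite{KU,SU} for surveys of random and optimal sampling.

\subsection{Main result}
A \emph{design} is a random vector $X=(X_1,\ldots,X_n)$ of points of $[0,1]^d$ with an arbitrary joint distribution that does not depend on $f$. Its error is
$$
e(X):=\inf_{\tilde f}\ \sup_{f\in\B}\ \E\|f-\tilde f\|_{L^\infty}.
$$
The infimum is over all measurable rules, possibly nonlinear and randomized, that compute $\tilde f$ from $X$ and $f(X_1),\ldots,f(X_n)$. Let $e_n^{\rm ran}$ be the infimum of $e(X)$ over all designs with $n$ points. Throughout, $n$ is sufficiently large in terms of $d$ and $\alpha$.

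\begin{theorem}\label{thm1}
Let $\alpha>0$. If $d=2$, then $e_n^{\rm ran}\sim\varepsilon_n$. If $d\ge3$, then
$$
e_n^{\rm ran}\sim
\begin{cases}
\varepsilon_n(\log n)^{-(d-2)\alpha}&\text{if }\alpha<1/2,\\
\varepsilon_n(\log n)^{-(d-2)/2}\log\log n&\text{if }\alpha=1/2,\\
\varepsilon_n(\log n)^{-(d-2)/2}&\text{if }\alpha>1/2.
\end{cases}
$$
These orders are attained by an explicit linear method. The lower bounds remain true if the function values are replaced by $n$ arbitrary random linear functionals chosen independently of $f$. If $\alpha>1/2$, they remain true even when each functional may depend on the values of the earlier ones.
\end{theorem}

The optimal design is far from independent: its points come in small clusters that share coordinates. Our second theorem shows that the gain is lost for a large family of designs with weak dependence.

\begin{definition}
A design is \emph{$K$-diffuse}, where $K\ge1$, if for every $r\ge1$ and every measurable $F\ge0$,
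\begin{equation}\label{diffuse}
\E\sum_{i_1,\ldots,i_r\text{ distinct}}F(X_{i_1},\ldots,X_{i_r})\le(Kn)^r\int_{([0,1]^d)^r}F.
\end{equation}
\end{definition}

Independent points whose densities have average at most $K$ form a $K$-diffuse design. Thus independent uniform sampling and jittered sampling are $1$-diffuse. A Latin hypercube sample is $e^d$-diffuse, since in each coordinate the joint density of $r$ points is at most $n^r(n-r)!/n!\le e^r$.

\begin{theorem}\label{thm2}
Let $d\ge2$ and $\alpha>0$. Every $K$-diffuse design with $n$ points satisfies $e(X)\gtrsim K^{-\alpha}\varepsilon_n$. If the points are independent and uniform, then $e(X)\sim\varepsilon_n$.
\end{theorem}

The main content of Theorem \ref{thm2} is the lower bound. The upper bound shows that it is attained, and confirms the suggestions of \cite{Marshall2019} as far as the samples are concerned, although the reconstruction rule we use is not the Kaczmarz iteration. We add three remarks.

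\begin{remark}[Comparison of the three settings]
In view of \cite{KPU}, for $d\ge3$ randomly chosen function values are strictly more powerful than any deterministic linear information, while independent uniform samples are exactly as powerful. For example, when $d=3$ and $\alpha=1/4$, sparse grids and independent samples have error $\sim n^{-1/4}(\log n)^{5/2}$, and the best design has error $\sim n^{-1/4}(\log n)^{9/4}$. There is no conflict with \cite{KPU}, since the event on which a randomized method fails depends on $f$.
\end{remark}

\begin{remark}[Kolmogorov widths]
For $\alpha>1/2$ the rate in Theorem \ref{thm1} is $n^{-\alpha}(\log n)^{(d-1)\alpha+d/2}$. This is the order of the Kolmogorov widths of the periodic class in $L^\infty$, determined by Bilyk, Neumayer and Ullrich \cite{BNU}. For $\alpha<1/2$ the rate is $n^{-\alpha}(\log n)^{d-1+\alpha}$, which is the upper bound for those widths due to Temlyakov and Ullrich \cite{TU}. Such approximations require full knowledge of $f$. Theorem \ref{thm1} reaches the same accuracy from $n$ function values.
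\end{remark}

\begin{remark}[Computational cost]\label{cost}
Once its points have been drawn, the method of Theorem \ref{thm1} takes $\lesssim n$ arithmetic operations. Evaluating $\tilde f$ at a point takes $\lesssim(\log n)^d$ operations and table look-ups. The error bound also holds with probability $1-n^{-A}$ for any fixed $A$, with a constant depending on $A$; see \eqref{tail} and \S\ref{algo}.
\end{remark}

\subsection{Organization}
Notation and quoted results are collected in \S\ref{prelim}. In \S\ref{masking} we prove the lemma behind the lower bounds for designs. Theorem \ref{thm1} is proved in \S\ref{proof1}, and Theorem \ref{thm2} in \S\ref{proof2}. We write out the optimal algorithm in \S\ref{algo} and list open questions in \S\ref{discussion}.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Dyadic intervals are half open, except that those ending at $1$ are closed. For an integer vector $k$ let $|k|=\sum_i|k_i|$. A dyadic box has \emph{shape} $k\in\mathbb Z_{\ge0}^d$ and \emph{level} $|k|$ if its sides have lengths $2^{-k_1},\ldots,2^{-k_d}$. There are $\sim(\ell+1)^{d-1}$ shapes of level $\ell$, and the $2^\ell$ boxes of each shape partition the cube. We write $R_k(x)$ for the box of shape $k$ containing $x$, and $\chi_R$ for the indicator function of $R$. Boxes $R,R'$ of shapes $k,k'$ satisfy
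\begin{equation}\label{overlap}
|R\cap R'|\le\prod_i2^{-\max\{k_i,k_i'\}}=2^{-(|k|+|k'|+|k-k'|)/2}.
\end{equation}

Fix a nonzero $h\in C_c^\infty(0,1)$ with $|h|\le1$ that is nonnegative on $[0,1/2]$ and nonpositive on $[1/2,1]$. Let $h_I$ be $h$ carried affinely to the interval $I$. For $R=I_1\times\cdots\times I_d$ let $h_R(x)=\prod_ih_{I_i}(x_i)$, and similarly in dimension $d-1$.

The integer $m$ is always large. We put
\begin{equation}\label{params}
W=m^{d-2},\quad J=\lfloor\log_2W\rfloor,\quad Z=\sum_{j=0}^J2^{(1/2-\alpha)j},\quad\theta_m=2^{-\alpha m}m^{d/2}Z.
\end{equation}
If $n\sim2^mm^{d-1}$, then $\varepsilon_n\sim2^{-\alpha m}m^{d-1}$ and $\theta_m\sim\varepsilon_nZ/\sqrt W$. For $d\ge3$ we have $Z\sim W^{1/2-\alpha}$, $Z\sim\log m$, or $Z\sim1$, according as $\alpha<1/2$, $\alpha=1/2$, or $\alpha>1/2$. For $d=2$ we have $Z=W=1$. In every case, then, the rate in Theorem \ref{thm1} is $\sim\theta_m$.

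\subsection{Smolyak's decomposition}
For $j\ge0$ consider the functions on $[0,1]$ that are polynomials of degree less than $q$ on each dyadic interval of length $2^{-j}$. We use two projections $U_j$ onto this space. The first interpolates at the points with relative positions $(i-\frac12)/q$, $1\le i\le q$, in each interval. The second is the orthogonal projection in $L^2$. In either case set $U_{-1}=0$ and
$$
D_k=\bigotimes_{i=1}^d(U_{k_i}-U_{k_i-1}).
$$
The next two lemmas are standard.

\begin{lemma}\label{decomp}
If $f\in\B$, then $\|D_kf\|_{L^\infty}\lesssim2^{-\alpha|k|}$ and $f=\sum_kD_kf$. Hence, for $\ell\ge1$,
\begin{equation}\label{smolyak}
\Big\|f-\sum_{|k|\le\ell}D_kf\Big\|_{L^\infty}\lesssim2^{-\alpha\ell}\ell^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $t$, the functional $g\mapsto(U_j-U_{j-1})g(t)$ is a measure of total variation $\lesssim1$. If $j\ge1$, it is carried by an interval of length $2^{1-j}$ and annihilates polynomials of degree less than $q$. By Whitney's theorem \cite[Chapter 6]{DL}, it is then bounded by a constant times the largest $q$-th difference of $g$ in that interval. Differences in one variable commute with functionals acting on the others. We may therefore apply this bound one variable at a time, which gives the estimate for $D_kf$. The sum of $D_kf$ over $\max_ik_i\le j$ is $U_j^{\otimes d}f$, and this tends to $f$ uniformly by continuity.
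\end{proof}

\begin{lemma}\label{synth}
Suppose that finitely many smooth functions $f_k$, indexed by shapes, satisfy $\|\partial^\beta f_k\|_{L^\infty}\lesssim2^{\beta\cdot k-\alpha|k|}$ for all $\beta\in\{0,q\}^d$. Then $\sum_kf_k\in C\B$.
\end{lemma}

\begin{proof}
For $e\subseteq\{1,\ldots,d\}$, possibly empty, the mixed difference of $f_k$ is $\lesssim2^{-\alpha|k|}\prod_{i\in e}\min\{1,2^{k_i}|h_i|\}^q$. Sum over $k$ and use $0<\alpha<q$.
\end{proof}

\subsection{Probabilistic tools}
We write $\MI$ for mutual information, with natural logarithms, and use the chain rule and the data processing inequality freely. We also quote two theorems. The first is \cite[Theorem 2.1]{BNU}, and is needed only for the statement about adaptive methods.

\begin{lemma}[Bilyk, Neumayer, Ullrich]\label{smallball}
Let $d\ge2$. Let $R$ range over the $\nu\sim2^mm^{d-1}$ dyadic boxes of level $m$, and let $G_R$ be independent standard Gaussian variables. There are $a,b>0$, depending only on $d$ and $h$, such that for all large $m$,
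$$
\PP\Big(\Big\|\sum_RG_Rh_R\Big\|_{L^\infty}\le am^{d/2}\Big)\le e^{-b\nu}.
$$
\end{lemma}

The second is \cite[Theorem 1]{LM}, and is needed only for the upper bound in Theorem \ref{thm2}.

\begin{lemma}[Lugosi, Mendelson]\label{mean}
There is an absolute constant $C$ with the following property. For $t\ge1$ and $n\ge Ct$ there is an estimator $\hat\mu$ such that, given $n$ independent copies of any random vector in a Euclidean space with mean $\mu$ and covariance $\Sigma$,
$$
\|\hat\mu-\mu\|^2\le C\,\frac{\operatorname{tr}\Sigma+t\|\Sigma\|}{n}
$$
with probability at least $1-e^{-t}$. Here $\|\Sigma\|$ is the largest eigenvalue of $\Sigma$.
\end{lemma}

\section{Masking a path}\label{masking}
\subsection{Summary}
We write points of the cube as $x=(y,z)$, with $y\in[0,1]$ and $z\in[0,1]^{d-1}$. Our lower bounds force a large error on a single line, on which $z$ is fixed. Each dyadic interval of the line carries a \emph{signal} with a random sign. Following the signs down the dyadic tree leads to a point where all of the signals add up. A reconstruction with small error must locate this point, so it must learn many of the signs along the path. We prevent this by adding random \emph{masks} that can imitate a signal on the sample.

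Averaging over random inputs goes back to Bakhvalov \cite{Bakhvalov}, and testing one sign at a time is Assouad's method, see \cite{Tsybakov}. The last step of the proof is the mutual information bound of Russo and Zou \cite{RZ} and of Xu and Raginsky \cite{XR}.

\subsection{Definition of the masking cost}
Fix $z\in[0,1]^{d-1}$ and a finite set $\mathcal I$ of dyadic intervals. For $I\in\mathcal I$ let the signal $g_I$ be a continuous function on the cube such that $g_I(\cdot,z)$ is nonnegative on the left half of $I$, nonpositive on the right half, and zero outside $I$. Let the masks $\psi_a$ be a finite family of continuous functions. We assume that
\begin{equation}\label{member}
\sum_I\xi_Ig_I+\sum_au_a\psi_a\in C_0\B\qquad\text{whenever }|\xi_I|\le1,\ |u_a|\le1.
\end{equation}

\begin{definition}
Given a linear map $N$ from functions to $\R^n$, the \emph{masking cost} of $g$ is
$$
\rho_N(g):=\inf\Big\{\|v\|_2:N\Big(\sum_av_a\psi_a\Big)=Ng\Big\},
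$$
where $\inf\emptyset=\infty$.
\end{definition}

\subsection{The masking lemma}
\begin{lemma}\label{key}
Let $N$ be a random linear map, chosen independently of the input, and put
$$
H=\sum_I\int_0^1|g_I(y,z)|\,dy,\qquad
V=\sup_y\Big(\sum_Ig_I(y,z)^2+\sum_a\psi_a(y,z)^2\Big),
$$
$$
L=\sum_I|I|\,\E\min\{1,\rho_N(g_I)\}.
$$
Then every rule that computes $\tilde f$ from $N$ and $Nf$ satisfies
$$
\sup_{f\in\B}\E\|f-\tilde f\|_{L^\infty}\ge\frac{H-\sqrt{2\pi VL}}{2C_0}.
$$
\end{lemma}

\begin{proof}
Dividing the signals and masks by $C_0$ does not change $\rho_N$, so we assume $C_0=1$. Let $\xi_I$ be independent uniform signs, one for every dyadic interval, and put $g_I=0$ for $I\notin\mathcal I$. Let the $u_a$ be independent of these and of each other, with density $\cos^2(\pi t/2)$ on $[-1,1]$. We use the random input
$$
f=\sum_I\xi_Ig_I+\sum_au_a\psi_a\in\B.
$$
Its law does not depend on $N$. By Fubini's theorem and concavity of the square root, it suffices to bound the average error on this input when $N$ and the rule are deterministic.

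Put $I_0=[0,1]$. Let $I_{t+1}$ be the left half of $I_t$ if $\xi_{I_t}=1$, and the right half otherwise. These intervals shrink to a point $Y$, which is uniform on $[0,1]$ and independent of $u$. Almost surely $\xi_Ig_I(Y,z)=|g_I(Y,z)|$ for all $I$. Therefore
\begin{equation}\label{peak}
\E f(Y,z)=H.
\end{equation}

We claim that
\begin{equation}\label{leak}
\MI(Y;Nf)\le\pi L.
\end{equation}
The chain rule, applied to the binary digits of $Y$, gives
$$
\MI(Y;Nf)=\sum_{t\ge0}\sum_{|I|=2^{-t}}|I|\,\MI(\xi_I;Nf\mid I_t=I).
$$
The event $I_t=I$ is determined by the signs other than $\xi_I$. These are independent of $\xi_I$, so conditioning on all of them can only increase the information about $\xi_I$. After this conditioning, observing $Nf$ amounts to observing $N(\xi_Ig_I+\sum_au_a\psi_a)$. Let $\tau$ be the total variation distance between the laws of this vector for $\xi_I=1$ and for $\xi_I=-1$. The two laws have a common part of mass $1-\tau$, which carries no information about the sign. Hence the information is at most $\tau\log2\le\tau$.

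If $N(\sum_av_a\psi_a)=Ng_I$, then the two laws are the images of the laws of $u+v$ and $u-v$ under the same map. Let $p$ be the density of $u$. Its one-dimensional factor has Fisher information $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,dt=\pi^2$, so
$$
\tau\le\int|v\cdot\nabla p|\le\Big(\int\frac{(v\cdot\nabla p)^2}{p}\Big)^{1/2}=\pi\|v\|_2.
$$
Thus $\tau\le\pi\min\{1,\rho_N(g_I)\}$, which proves \eqref{leak}.

Finally, draw $f'$ from the conditional law of $f$ given $Nf$, conditionally independently of $(\xi,u)$. The pairs $(f,\tilde f)$ and $(f',\tilde f)$ have the same law. By \eqref{peak},
$$
2\,\E\|f-\tilde f\|_{L^\infty}\ge\E\|f-f'\|_{L^\infty}\ge H-\E f'(Y,z).
$$
For each fixed $y$, Hoeffding's lemma gives $\E e^{\lambda f'(y,z)}\le e^{\lambda^2V/2}$. Also $\MI(Y;f')\le\MI(Y;Nf)$. The Donsker--Varadhan inequality and \eqref{leak} now yield, for all $\lambda>0$,
$$
\lambda\,\E f'(Y,z)\le\MI(Y;f')+\log\int_0^1\E e^{\lambda f'(y,z)}\,dy\le\pi L+\frac{\lambda^2V}2.
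$$
Optimizing over $\lambda$ gives $\E f'(Y,z)\le\sqrt{2\pi VL}$.
\end{proof}

\section{Proof of main result for optimal designs}\label{proof1}
\subsection{Summary}
A sparse grid of level $m$ omits $\sim m^{d-1}$ terms of size $2^{-\alpha m}$ at each point, and all of them may have the same sign. We instead sample a few of the omitted terms and reweight them, so that the errors have mean zero and cancel. This is in the spirit of Maurey's empirical method \cite{Pisier}; what makes it usable here is that each term can be computed from a bounded number of function values. We then derive the matching lower bound from Lemma \ref{key}, and finally treat adaptive methods. Together, the three subsections below prove Theorem \ref{thm1}.

\subsection{Thinned sparse grids}\label{thin}
Here $U_j$ is the interpolation operator. For a box $R$ of shape $k$, put $f_R=\chi_RD_kf$. On $R$ this is a polynomial determined by at most $(2q)^d$ values of $f$. With the notation of \eqref{params}, let
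$$
p_R=\begin{cases}1&\text{if $R$ has level less than }m,\\
2^{-(\alpha+1/2)j}/Z&\text{if $R$ has level }m+j,\ 0\le j\le J.\end{cases}
$$
Let $B_R$ be independent Bernoulli variables with means $p_R$, and define
\begin{equation}\label{estimator}
\tilde f=\sum_{R\text{ of level at most }m+J}\frac{B_R}{p_R}\,f_R.
\end{equation}
Since $\sum_j2^j2^{-(\alpha+1/2)j}=Z$, the expected number $\mu$ of boxes with $B_R=1$ satisfies $\mu\sim2^mm^{d-1}$.

Fix $f\in\B$ and put $\bar f=\sum_{|k|\le m+J}D_kf$. By \eqref{smolyak} and $\sqrt W\sim2^{J/2}$,
$$
\|f-\bar f\|_{L^\infty}\lesssim2^{-\alpha(m+J)}m^{d-1}\sim2^{-\alpha m}m^{d/2}2^{(1/2-\alpha)J}\le\theta_m.
$$
For fixed $x$, the difference $\tilde f(x)-\bar f(x)$ is the sum of the independent centered variables $(B_R/p_R-1)f_R(x)$ over the boxes containing $x$. By Lemma \ref{decomp}, each of them has absolute value
$$
\lesssim\max_{0\le j\le J}2^{-\alpha(m+j)}2^{(\alpha+1/2)j}Z\le2^{-\alpha m}\sqrt WZ=\frac{\theta_m}m,
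$$
and the sum of their variances is
$$
\lesssim m^{d-1}\sum_{j=0}^J2^{-2\alpha(m+j)}2^{(\alpha+1/2)j}Z=2^{-2\alpha m}m^{d-1}Z^2=\frac{\theta_m^2}m.
$$
Bernstein's inequality gives $\PP(|\tilde f(x)-\bar f(x)|>\lambda\theta_m)\le2e^{-c\lambda m}$ for $\lambda\ge1$.

On each dyadic cube of side $2^{-m-J}$, the function $\tilde f-\bar f$ is a polynomial of degree less than $q$ in each variable. Its supremum there is at most a constant times its maximum over the $q^d$ interpolation nodes. There are at most $e^{Cm}$ nodes in all, so a union bound gives
\begin{equation}\label{tail}
\PP\big(\|f-\tilde f\|_{L^\infty}>\lambda\theta_m\big)\le e^{-c\lambda m}\qquad\text{for }\lambda\ge C.
\end{equation}
In particular, $\E\|f-\tilde f\|_{L^\infty}\lesssim\theta_m$.

If more than $2\mu$ boxes are selected, we output $0$ instead. This happens with probability at most $e^{-\mu/3}$, and the error is then at most $1$, so the bounds are unaffected. Taking the largest $m$ with $2(2q)^d\mu\le n$ proves the upper bounds in Theorem \ref{thm1}.

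\subsection{The lower bound}
Let $N$ be any random linear map into $\R^n$, chosen independently of $f$. Let $m$ be the least integer with $n\le\delta2^mm^{d-1}$, where $\delta>0$ is a small constant to be chosen.

Let $\mathcal I$ be the set of dyadic intervals of length at least $2^{-m/2}$, so that $\sum_{I\in\mathcal I}|I|\sim m$. Let $\mathcal A$ be the set of dyadic boxes $R=I\times Q$ with $I\in\mathcal I$ and level between $m$ and $m+J$. The masks are
$$
\psi_R=|R|^\alpha h_R,\qquad R\in\mathcal A.
$$
Let $\eta_Q$ be the tensor Haar function of $Q\subseteq[0,1]^{d-1}$, normalized so that $|\eta_Q|=\chi_Q$ and $\eta_Qh_Q=|h_Q|$. These functions are mutually orthogonal. For each $z\in[0,1]^{d-1}$ define the signals
$$
g_{I,z}=\sum_{Q:\,I\times Q\in\mathcal A}\tau_{I\times Q}\,\eta_Q(z)\,\psi_{I\times Q},
\qquad\text{where }\tau_R=(2^m|R|W)^{-1/2}.
$$
Since $2^J\le W$, we have $\tau_R\le1$. Lemma \ref{synth} therefore gives \eqref{member} with $C_0\lesssim1$. We apply Lemma \ref{key} for each $z$ and then average over $z$.

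On the chosen line,
$$
g_{I,z}(y,z)=h_I(y)\sum_Q\tau_{I\times Q}|I\times Q|^\alpha|h_Q(z)|,
$$
so the sign condition holds. For fixed $I$ and $j$, the boxes $I\times Q$ of level $m+j$ have $\sim W$ shapes, and each has weight $\tau_R|R|^\alpha=2^{-\alpha m}W^{-1/2}2^{(1/2-\alpha)j}$. The sum over $Q$ is thus $\lesssim2^{-\alpha m}\sqrt WZ=\theta_m/m$ for every $z$, and its integral in $z$ is $\sim\theta_m/m$. Moreover $\sum_R\psi_R^2\lesssim2^{-2\alpha m}m^{d-1}\le\theta_m^2/m$. Hence
\begin{equation}\label{HV}
\int H(z)\,dz\gtrsim\theta_m,\qquad\sup_zV(z)\lesssim\theta_m^2/m.
\end{equation}

Let $\Pi$ be the orthogonal projection of $\R^{\mathcal A}$ onto the orthogonal complement of the kernel of $v\mapsto N(\sum_Rv_R\psi_R)$. Its rank is at most $n$. If $v_{I,z}$ is the vector of coefficients in the definition of $g_{I,z}$, then $\rho_N(g_{I,z})\le\|\Pi v_{I,z}\|_2$. By orthogonality of the Haar functions,
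$$
\sum_I|I|\int\|\Pi v_{I,z}\|_2^2\,dz=\sum_{R\in\mathcal A}\tau_R^2|R|\,\Pi_{RR}=\frac{\operatorname{tr}\Pi}{2^mW}\le\delta m.
$$
The Cauchy--Schwarz inequality gives $\int L(z)\,dz\lesssim\sqrt\delta\,m$. By \eqref{HV} and Lemma \ref{key}, every rule has error at least $(c-C\delta^{1/4})\theta_m$. Choosing $\delta$ small proves the lower bounds for functionals chosen independently of $f$.

\subsection{Adaptive measurements}
Let $\nu,a,b$ be as in Lemma \ref{smallball}, and write $F_v=\sum_Rv_Rh_R$ for $v\in\R^\nu$, where the sum is over boxes of level $m$. We show that there is a constant $\delta>0$ such that every adaptive method with $n\le\delta\nu$ measurements has error $\gtrsim2^{-\alpha m}m^{d/2}$. For $\alpha>1/2$ this is $\sim\theta_m$, as required.

First we replace the Gaussian vector $G$ by a bounded one. Let the $w_R$ be uniform on $[-1,1]$, independent of each other and of $G$. For $T\ge1$ put
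$$
u_R=G_R\chi_{\{|G_R|\le T\}}+w_R/T,\qquad\zeta_R=G_R-u_R.
$$
Given $\lambda>0$, dominated convergence lets us choose $T$ with $\E\cosh(\lambda\zeta_R)\le2$. Since $\zeta_R$ is symmetric, $\E e^{t\lambda\zeta_R}\le1+t^2$ for $|t|\le1$. It follows that $\E\exp(\pm\lambda W^{-1/2}F_\zeta(x))\le e^{Cm}$ for every $x$. The expected maximum of $|F_\zeta|$ on a grid of mesh $8^{-m}$ is therefore $\lesssim m^{d/2}/\lambda$. The expected Lipschitz constant of $F_\zeta$ is $\lesssim2^m\nu=o(8^m)$. We can thus fix $\lambda$ and $T$, independently of $m$, so that
\begin{equation}\label{trunc}
\PP\big(\|F_G-F_u\|_{L^\infty}>\tfrac a4m^{d/2}\big)\le\tfrac14.
\end{equation}
By Lemma \ref{synth}, $c\,2^{-\alpha m}F_u\in\B$. After rescaling and fixing the internal randomness of the method, it is enough to consider a deterministic adaptive method applied to $F_u$.

Each measurement is an inner product with $u$. By Gram--Schmidt orthogonalization, and by replacing redundant measurements with new ones, we may assume that the $n$ measurement vectors are always orthonormal. The data vector $\omega$ then lies in the ball of radius $(T+1)\sqrt\nu$ in $\R^n$. The vectors that produce given data $\omega$ form an affine subspace $E_\omega$ of codimension $n$. Applying Fubini's theorem $n$ times shows that $\int_{\R^\nu}=\int_{\R^n}d\omega\int_{E_\omega}$.

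Given $G$, the vector $u$ is uniform on a cube of side $2/T$. By the Cauchy--Binet formula, the squared volume of a section of this cube by $E_\omega$ is the sum of the squared volumes of its projections onto the coordinate subspaces of dimension $\nu-n$. So the conditional density of $\omega$ given $G$ is at most $\binom\nu n^{1/2}(T/2)^n$.

Let $\varphi_\omega$ be the output for data $\omega$. The set of $v$ with $\|F_v-\varphi_\omega\|_{L^\infty}\le\frac a2m^{d/2}$ is contained in a translate of the symmetric convex set $\{v:\|F_v\|_{L^\infty}\le am^{d/2}\}$. By Anderson's inequality and Lemma \ref{smallball}, its Gaussian measure is at most $e^{-b\nu}$. Integrating over $\omega$ in the ball gives
$$
\PP\big(\|F_G-\varphi_\omega\|_{L^\infty}\le\tfrac a2m^{d/2}\big)\le(CT^2\nu/n)^ne^{-b\nu}\le\tfrac14,
$$
if $n\le\delta\nu$ with $\delta$ small. Combining this with \eqref{trunc}, we find that $\|F_u-\varphi_\omega\|_{L^\infty}\ge\frac a4m^{d/2}$ with probability at least $1/2$. This completes the proof of Theorem \ref{thm1}. \qed

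\section{Proof of main result for independent samples}\label{proof2}
\subsection{Summary}
To reach the rate $\varepsilon_n$ we use signals of full amplitude. Each is a sum of $\sim m^{d-2}$ bumps with a common sign, and its support contains about $\delta m^{2d-3}$ sample points when $n=\delta2^mm^{d-1}$. In units of $2^{-\alpha m}$, hiding such a signal takes masks of pointwise variance $m^{2d-3}$. The masks of \S\ref{proof1} only supply $m^{d-1}$.

We obtain the larger variance by making the masks coherent near the line as well. These masks could themselves be learned from samples farther from the line, so we hide them behind a second generation of masks in a wider tube, and so on. Successive generations lie at higher levels, and after about $\log m$ generations the process meets no further sample points.

\subsection{Construction of the generations}
Let $X$ be $K$-diffuse, and put $Nf=(f(X_1),\ldots,f(X_n))$. Let $m$ be the least integer such that
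$$
Kn\le\delta2^mm^{d-1},
$$
where $0<\delta\le1$ will be chosen small. Put $S=\lceil4\log_2m\rceil$. For $0\le s\le S$ define
$$
\ell_s=m+ds,\qquad\Delta_s=\Big\lceil\frac{2^{-s}m}{8d^2}\Big\rceil,\qquad M_s=\Delta_s^{d-1}.
$$
Define offsets by $a_S=0$ and $a_{s-1}=a_s+d\Delta_s+\lceil\sqrt m\rceil$.

Let $\mathcal K_s$ be the set of $(t,k)\in\mathbb Z\times\mathbb Z^{d-1}$ such that $t+k_1+\cdots+k_{d-1}=\ell_s$ and
$$
0\le k_i-a_s<\Delta_s\quad(i\le d-2),\qquad
(d-2)\Delta_s\le\sum_{i=1}^{d-1}(k_i-a_s)<(d-1)\Delta_s.
$$
Every coordinate of $k$, including the last, lies in $[a_s,a_s+d\Delta_s)$. Since $|k|\le d(a_0+d\Delta_0)\le m/4+o(m)$, we have $t\ge0$. Thus $\mathcal K_s$ consists of $M_s$ shapes of level $\ell_s$. The index $t$ ranges over a set $\mathcal T_s$ of $\Delta_s$ integers, and each value occurs with exactly $\Delta_s^{d-2}$ vectors $k$.

Fix a smooth function $0\le\phi\le1$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Let $\phi_I$ be its affine copy that equals $1$ on $I$. For $t\in\mathcal T_s$ put
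$$
\Phi_{s,t}(z)=\sum_{k:\,(t,k)\in\mathcal K_s}\ \prod_{i=1}^{d-1}\phi(2^{k_i}z_i).
$$
The signals and masks are
\begin{align*}
g_I(y,z)&=2^{-\alpha m}h_I(y)\Phi_{0,t}(z),&&|I|=2^{-t},\ t\in\mathcal T_0,\\
\psi_{s,I}(y,z)&=2^{-\alpha\ell_s}\phi_I(y)\Phi_{s,t}(z),&&|I|=2^{-t},\ t\in\mathcal T_s,\ 1\le s\le S.
\end{align*}
No shape occurs in two generations, and bumps of one shape have bounded overlap. Hence Lemma \ref{synth} gives \eqref{member} with $C_0\lesssim1$. On the line $z=0$ we have $\Phi_{s,t}=\Delta_s^{d-2}$, so
\begin{equation}\label{HV2}
H\sim2^{-\alpha m}m^{d-1},\qquad V\lesssim\sum_{s=0}^S2^{-2\alpha\ell_s}\Delta_s^{2d-3}\lesssim H^2/m.
\end{equation}

\begin{lemma}\label{cascade}
If $\delta$ is small enough in terms of $d$ and $\alpha$, then every signal $g=g_I$ satisfies
$$
\E\min\{1,\rho_N(g)\}\le C\sqrt\delta+o(1)
$$
as $m\to\infty$, uniformly in $I$ and in the design.
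\end{lemma}

\begin{proof}
Consider the increasing sequence of tubes
$$
\Omega_s=\{(y,z)\in[0,1]^d:\max_iz_i\le2^{1-a_s}\}.
$$
The functions of generation $s$ vanish outside $\Omega_s$. For $s\ge1$, the choice of the offsets gives $\Phi_{s,t}=\Delta_s^{d-2}$ throughout $\Omega_{s-1}$.

\subsubsection*{Step 1: correcting one value}
For $x=(y,z)$, let $I_t(y)$ be the dyadic interval of length $2^{-t}$ that contains $y$. For $1\le s\le S$ define
$$
\kappa_s(x,\cdot)=\frac{2^{\alpha\ell_s}}{M_s}\sum_{t\in\mathcal T_s}\psi_{s,I_t(y)},\qquad b_s=2^{-\min\mathcal T_s}.
$$
Then $\kappa_s(x,x)=1$ for $x\in\Omega_{s-1}$. Also, $\kappa_s(x,x')=0$ unless $x'=(y',z')\in\Omega_s$ and $|y'-y|\le2b_s$.

The function $\kappa_s(x,\cdot)$ is the average of $M_s$ bumps bounded by $1$. They are supported in the triples of boxes of level $\ell_s$ with distinct shapes. Tripling changes \eqref{overlap} by at most a factor $3^d$, and $\sum_{v\in\mathbb Z^d}2^{-|v|/2}<\infty$. Therefore
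\begin{equation}\label{kappa}
|\operatorname{supp}\kappa_s(x,\cdot)|\le3^d2^{-\ell_s}M_s,\qquad\int\kappa_s(x,x')^2\,dx'\lesssim\frac{2^{-\ell_s}}{M_s}.
\end{equation}
In the same way,
\begin{equation}\label{gnorm}
|\operatorname{supp}g|\le3^d2^{-m}M_0,\qquad\int g^2\lesssim2^{-2\alpha m}2^{-m}m^{d-2}.
\end{equation}

\subsubsection*{Step 2: chains of sample points}
Let $\Gamma_s$ be the set of \emph{chains} $\gamma=(i_0,\ldots,i_s)$ of distinct indices whose weight
$$
\omega(\gamma)=g(X_{i_0})\prod_{r=1}^s\kappa_r(X_{i_{r-1}},X_{i_r})
$$
is nonzero. All points of such a chain lie in $\Omega_s$. Apply \eqref{diffuse} and integrate out the points from last to first, using \eqref{kappa} and \eqref{gnorm}. This gives
\begin{equation}\label{count}
\E\,\#\Gamma_s\le\prod_{r=0}^s3^dKn2^{-\ell_r}M_r\le\big(3^dm^{2d-2}2^{-ds/2}\big)^{s+1}.
\end{equation}
The right side is at most $\exp(C\log^2m)$ for all $s\le S$, and it is $o(1)$ for $s=S$.

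For $1\le s\le S$ and $x=(y,z)$, let
$$
O_s(x)=\{(y',z')\in\Omega_{s-1}:|y'-y|\le4b_s\}.
$$
Every $t\in\mathcal T_s$ satisfies $t\ge m-(d-1)(a_{s-1}-\sqrt m)$. Consequently $|O_s(x)|\lesssim2^{-m-\sqrt m}$.

Call a chain $(i_0,\ldots,i_{s-1})\in\Gamma_{s-1}$ \emph{crowded} if $X_l\in O_s(X_{i_{s-1}})$ for some $l\ne i_{s-1}$. If $l$ is not in the chain, we apply \eqref{diffuse} to $(i_0,\ldots,i_{s-1},l)$. If $l=i_r$ with $r\le s-2$, then $X_{i_{s-1}}\in O_s(X_{i_r})$, and we apply \eqref{diffuse} to $(i_0,\ldots,i_{s-1})$. In both cases the last point is confined to a set of measure $\lesssim2^{-m-\sqrt m}$, and the other points form a chain, which is counted as in \eqref{count}. Summing over $s$ and $r$, we see that the expected number of crowded chains is
$$
\lesssim S^2\exp(C\log^2m)\,m^{d-1}2^{-\sqrt m}=o(1).
$$
Let $\mathcal G$ be the event that $\Gamma_S$ is empty and no chain is crowded. We have shown that $\PP(\mathcal G)=1-o(1)$.

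\subsubsection*{Step 3: exact cancellation}
Assume that $\mathcal G$ holds. We check by induction that distinct chains in $\Gamma_s$ have distinct last indices. This is clear for $s=0$. Suppose it holds for $s-1$. The last points of distinct chains in $\Gamma_{s-1}$ lie in $\Omega_{s-1}$, and no chain is crowded, so their first coordinates differ by more than $4b_s$. The corresponding functions $\kappa_s(X_l,\cdot)$ therefore have disjoint supports and involve disjoint sets of masks. In particular, the last index of a chain in $\Gamma_s$ determines the chain.

Define $w_s\in\R^n$ by letting $w_s(l)$ be the weight of the chain in $\Gamma_s$ that ends at $l$, or $0$ if there is none. Then $w_0=Ng$ and $w_S=0$. For $1\le s\le S$ put
$$
\Psi_s=\sum_lw_{s-1}(l)\,\kappa_s(X_l,\cdot).
$$
We claim that $N\Psi_s=w_{s-1}+w_s$. In the sum for $\Psi_s(X_{l'})$, the term $l=l'$ equals $w_{s-1}(l')$, because $\kappa_s(x,x)=1$ on $\Omega_{s-1}$. If a term with $l\ne l'$ is nonzero, then $X_{l'}\notin\Omega_{s-1}$, since the chain ending at $l$ is not crowded. So $l'$ does not occur in that chain, and appending it gives a chain in $\Gamma_s$ whose weight is this term. Every chain in $\Gamma_s$ that ends at $l'$ arises in this way. This proves the claim, and telescoping gives
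$$
N\Big(\sum_{s=1}^S(-1)^{s-1}\Psi_s\Big)=Ng.
$$
No mask is used twice in this sum. Hence, on $\mathcal G$,
\begin{equation}\label{costsum}
\rho_N(g)^2\le\sum_{s=1}^S2^{2\alpha\ell_s}\frac{\Delta_s}{M_s^2}\sum_{\gamma\in\Gamma_{s-1}}\omega(\gamma)^2.
\end{equation}

\subsubsection*{Step 4: the cost}
Since $\Delta_s\ge2^{-s}m/(8d^2)$, we have for $s\ge1$
$$
\frac{Kn2^{-\ell_s}}{M_s}\lesssim\delta,\qquad2^{2\alpha\ell_s}\frac{\Delta_s}{M_s^2}\le C^s2^{2\alpha m}m^{3-2d}.
$$
By \eqref{diffuse}, \eqref{kappa} and \eqref{gnorm},
$$
\E\sum_{\gamma\in\Gamma_{s-1}}\omega(\gamma)^2\le\Big(Kn\int g^2\Big)\prod_{r=1}^{s-1}\frac{CKn2^{-\ell_r}}{M_r}\le(C\delta)^s2^{-2\alpha m}m^{2d-3}.
$$
The expectation of the right side of \eqref{costsum} is thus at most $\sum_{s\ge1}(C\delta)^s$, which is $\lesssim\delta$ for small $\delta$. The lemma follows from the Cauchy--Schwarz inequality and $\PP(\mathcal G)=1-o(1)$.
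\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm2}}
The intervals that carry signals have total length $\Delta_0\le m$. Lemma \ref{cascade} therefore gives $L\le(C\sqrt\delta+o(1))m$. By \eqref{HV2}, we can fix $\delta$ so small that $2\pi VL\le H^2/4$ for all large $m$. Lemma \ref{key} then yields
$$
e(X)\gtrsim2^{-\alpha m}m^{d-1}\sim(Kn)^{-\alpha}(\log(Kn))^{(d-1)(\alpha+1)}\ge K^{-\alpha}\varepsilon_n,
$$
as claimed. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm2}}
We repeatedly estimate the residual from fresh samples, as Wasilkowski and Wo\'zniakowski \cite{WW} and Krieg \cite{Krieg} do in $L^2$. A union bound over the cube costs a factor $\sqrt m$. We recover this factor by controlling the residual in a local mean square norm.

Here $U_j$ is the orthogonal projection. Put $E_k=\bigotimes_iU_{k_i}$ and $P_\ell=\sum_{|k|\le\ell}D_k$. The $P_\ell$ are orthogonal projections onto an increasing sequence of finite-dimensional spaces $\mathcal V_\ell$. Expanding the differences gives the combination formula
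\begin{equation}\label{comb}
P_\ell=\sum_{\ell-d<|k|\le\ell}(-1)^{\ell-|k|}\binom{d-1}{\ell-|k|}E_k.
\end{equation}
We write $P_\ell(x,x')$ for the symmetric kernel of $P_\ell$. For $\lfloor m/2\rfloor\le\ell\le m$, define
$$
\|g\|_{\ell,R}^2=\frac{(2^\ell|R|)^{1/2}}{|R|}\int_Rg^2,\qquad\|g\|_\ell=\max_R\|g\|_{\ell,R},
$$
where the maximum is over dyadic boxes with level between $\ell$ and $2m$. Then $\|g\|_\ell\le2\|g\|_{\ell-1}$. Moreover, the mean of $g^2$ over any box of level at most $\ell$ is at most $\|g\|_\ell^2$.

\begin{lemma}\label{local}
Let $f\in\B$, let $g$ be bounded, and let $\varphi\in L^2$ be supported in a dyadic box of level $\ell+s$, where $s\ge0$. Then
\begin{enumerate}[\rm(a)]
\item $\|f-P_\ell f\|_\ell\lesssim2^{-\alpha\ell}m^{d-3/2}$,
\item $\int g(x')^2P_\ell(x,x')^2\,dx'\lesssim2^\ell m^{d-1}\|g\|_\ell^2$ for every $x$,
\item $\|gP_\ell\varphi\|_{L^2}\lesssim2^{-s/4}\|g\|_\ell\|\varphi\|_{L^2}$.
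\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a box $R$ of shape $r$ and level $\ell+s$, and consider the terms $D_kf$ with $|k|>\ell$. At most $(s+1)^d$ of them have $k\le r$ coordinatewise, and each of these is $\lesssim2^{-\alpha\ell}$. For the other terms, let $i$ be the first index with $k_i>r_i$. Fix $i$ and the level $|k|=\ell+j$, and group the terms by the value of $k_i$. There are $\lesssim\ell+j$ groups, each with $\lesssim(\ell+j)^{d-2}$ terms.

Different groups are orthogonal on $R$. Indeed, the projections $U_t-U_{t-1}$ with $t>r_i$ have orthogonal ranges and commute with multiplication by the indicator function of the $i$-th side of $R$. The root mean square of $f-P_\ell f$ on $R$ is therefore
$$
\lesssim2^{-\alpha\ell}\Big((s+1)^d+\sum_{j\ge1}2^{-\alpha j}(\ell+j)^{d-3/2}\Big).
$$
Multiplying by $2^{-s/4}$ gives (a).

(b) By \eqref{comb}, $|P_\ell(x,\cdot)|\lesssim2^\ell\sum_k\chi_{R_k(x)}$, where $\ell-d<|k|\le\ell$. By \eqref{overlap} and the definition of the norm, the integral of $g^2$ over $R_k(x)\cap R_{k'}(x)$ is $\lesssim2^{-\ell}2^{-|k-k'|/4}\|g\|_\ell^2$. Sum over $k$ and $k'$.

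(c) Let the box $R$ that supports $\varphi$ have shape $r$, and let $|k|\le\ell$. On a box $Q$ of shape $k$ we have $|E_k\varphi|^2\lesssim|Q|^{-2}|Q\cap R|\int_Q\varphi^2$. By \eqref{overlap}, $|Q\cap R|/|Q|\le2^{-(s+|r-k|)/2}$. Summing over $Q$ gives
$$
\|gE_k\varphi\|_{L^2}\lesssim2^{-(s+|r-k|)/4}\|g\|_\ell\|\varphi\|_{L^2}.
$$
Now sum over $k$ in \eqref{comb}.
\end{proof}

Let $A\ge1$ and then $\lambda\ge1$ be large integer constants. Start from $f_{\lfloor m/2\rfloor}=0$. Given $f_{\ell-1}\in\mathcal V_{\ell-1}$, put $g=f-f_{\ell-1}$ and take $\lambda2^\ell m^{d-1}$ fresh uniform samples. We argue conditionally on the earlier samples.

For each box $R$ of level $\ell+s\le2m$, a uniform point $x'$ gives the observable random vector $g(x')P_\ell(\cdot,x')|_R$. It lies in the Euclidean space $(\mathcal V_\ell|_R,\|\cdot\|_{\ell,R})$ and has mean $P_\ell g|_R$. Note that $\|\cdot\|_{\ell,R}^2=2^{\ell+s/2}\|\cdot\|_{L^2(R)}^2$. By (b) and (c), the covariance of this vector satisfies
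$$
\operatorname{tr}\Sigma\lesssim2^\ell m^{d-1}\|g\|_\ell^2,\qquad\|\Sigma\|\lesssim2^\ell\|g\|_\ell^2.
$$
Apply Lemma \ref{mean} with $t=Am$, using the same samples for all $R$. Since $d\ge2$, we obtain estimates $\hat\mu_R$ with
$$
\max_R\|\hat\mu_R-P_\ell g\|_{\ell,R}\lesssim\sqrt{A/\lambda}\,\|g\|_\ell,
$$
except with probability $e^{(C-A)m}$.

Choose $v\in\mathcal V_\ell$ to minimize $\max_R\|v-\hat\mu_R\|_{\ell,R}$, and set $f_\ell=f_{\ell-1}+v$. Then $f_\ell-P_\ell f=v-P_\ell g$, and by minimality its norm is at most twice the maximum displayed above. If $\lambda$ is large in terms of $A$, then (a) gives
$$
\|f-f_\ell\|_\ell\le C2^{-\alpha\ell}m^{d-3/2}+4^{-\alpha}\|f-f_{\ell-1}\|_{\ell-1}.
$$
The initial error is at most $1$, and there are at least $m/2$ steps. Hence
$$
\|f-f_m\|_m\lesssim2^{-\alpha m}m^{d-3/2}.
$$

Finally, take $2^mm^{d-1}$ further samples. Use the scalar case of Lemma \ref{mean}, with $t=Am$, to estimate $P_m(f-f_m)$ at the $q^d$ interpolation nodes of every dyadic cube of side $2^{-m}$. By (b), all of these estimates have error
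$$
\lesssim\sqrt{Am}\,\|f-f_m\|_m\lesssim\sqrt A\,2^{-\alpha m}m^{d-1},
$$
except with probability $e^{(C-A)m}$. Interpolate the estimates on each cube and add $f_m$. The result approximates $P_mf$ uniformly to this accuracy, and hence also $f$, by \eqref{smolyak}. Let $\tilde f$ be its truncation to $[-1,1]$.

Fix $A$ so that the total failure probability is at most $2^{-\alpha m}$. Then $\E\|f-\tilde f\|_{L^\infty}\lesssim2^{-\alpha m}m^{d-1}$, and we have used $\lesssim2^mm^{d-1}$ samples. This completes the proof of Theorem \ref{thm2}. \qed

\section{Algorithm details}\label{algo}
For $0<\alpha<1$ the optimal method of \S\ref{thin} samples only at centers of dyadic boxes. Let $c(R)$ be the center of $R$. If $R$ has shape $k$ and $e\subseteq\{i:k_i\ge1\}$, let $R^e$ be the box obtained by replacing the sides indexed by $e$ with their dyadic parents. The method is as follows.
\begin{enumerate}[1:]
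\item Keep every dyadic box of level less than $m$, and put $p_R=1$ for these.
\item For $0\le j\le J$, keep each box of level $m+j$ independently with probability $p_R=2^{-(\alpha+1/2)j}/Z$.
\item For each box that was kept, store $v_R=p_R^{-1}\sum_e(-1)^{\#e}f(c(R^e))$.
\item To evaluate $\tilde f(x)$, add the stored numbers $v_R$ with $x\in R$.
\end{enumerate}
For larger $\alpha$, the number $v_R$ is replaced by the $q^d$ coefficients of the polynomial $f_R/p_R$ in \eqref{estimator}. Step 3 takes a bounded number of operations per box. Step 4 takes one look-up for each of the $\sim m^d$ shapes of level at most $m+J$. This justifies the operation counts in Remark \ref{cost}.

\section{Discussion}\label{discussion}
The two theorems differ because of what a sample can isolate. A cluster of points that share coordinates measures one mixed difference exactly, and a random selection of such measurements yields cancellation. A diffuse design sees each mixed difference only together with all the others. Lemma \ref{cascade} shows that for $d\ge3$ this interference can be arranged to cancel the entire benefit of randomization, although the data contain no noise.

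Several questions remain. For $d\ge3$ and $\alpha\le1/2$, our sharp lower bound covers only measurements chosen in advance, and we do not know whether adaptation helps in that range. We have not determined the rates for the mixed Lipschitz class. It is also unclear which rate holds for randomly shifted lattices, which are not diffuse. Finally, the proofs use little beyond the product of dyadic trees. It is natural to ask for versions on products of more general trees, which is the setting for mixed H\"older matrices and tensors discussed in \cite{Marshall2019}.

\begin{thebibliography}{99}

\bibitem{Bakhvalov} N. S. Bakhvalov, \emph{On the approximate calculation of multiple integrals} (1959), English translation in J. Complexity 31 (2015), 502--516.

\bibitem{BNU} D. Bilyk, S. Neumayer and T. Ullrich, \emph{The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$}, arXiv:2611.09495 (2026).

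\bibitem{BG} H.-J. Bungartz and M. Griebel, \emph{Sparse grids}, Acta Numer. 13 (2004), 147--269.

\bibitem{BKN} G. Byrenheid, R. J. Kunsch and V. K. Nguyen, \emph{Monte Carlo methods for uniform approximation on periodic Sobolev spaces with mixed smoothness}, arXiv:1709.03321 (2017).

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018.

\bibitem{Heinrich} S. Heinrich, \emph{Randomized approximation of Sobolev embeddings}, in Monte Carlo and Quasi-Monte Carlo Methods 2006, Springer, 2008.

\bibitem{KPU} B. K\"a{\ss}emodel, K. Pozharska and T. Ullrich, \emph{Smolyak is sharp in the uniform norm: Gelfand widths and best hyperbolic cross approximation of mixed H\"older--Zygmund spaces}, arXiv:2612.39499 (2026).

\bibitem{Krieg} D. Krieg, \emph{Optimal Monte Carlo methods for $L^2$-approximation}, Constr. Approx. 49 (2019), 385--403.

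\bibitem{KNS} D. Krieg, E. Novak and M. Sonnleitner, \emph{Recovery of Sobolev functions restricted to iid sampling}, arXiv:2108.02055 (2021).

\bibitem{KU} D. Krieg and M. Ullrich, \emph{Approximation of functions: optimal sampling and complexity}, arXiv:2602.02066 (2026).

\bibitem{LM} G. Lugosi and S. Mendelson, \emph{Sub-Gaussian estimators of the mean of a random vector}, Ann. Statist. 47 (2019), 783--794.

\bibitem{Marshall2018} N. F. Marshall, \emph{Approximating mixed H\"older functions using random samples}, arXiv:1810.00823 (2018).

\bibitem{Marshall2019} N. F. Marshall, \emph{Randomized mixed H\"older function approximation in higher-dimensions}, arXiv:1910.04201 (2019).

\bibitem{Mathe} P. Math\'e, \emph{Random approximation of Sobolev embeddings}, J. Complexity 7 (1991), 261--281.

\bibitem{Pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, 1981.

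\bibitem{RZ} D. Russo and J. Zou, \emph{Controlling bias in adaptive data analysis using information theory}, Proceedings of AISTATS, 2016.

\bibitem{Smolyak} S. A. Smolyak, \emph{Quadrature and interpolation formulas for tensor products of certain classes of functions}, Dokl. Akad. Nauk SSSR 148 (1963), 1042--1045.

\bibitem{SU} M. Sonnleitner and M. Ullrich, \emph{On the power of iid information for linear approximation}, arXiv:2310.12740 (2023).

\bibitem{TU} V. Temlyakov and T. Ullrich, \emph{Approximation of functions with small mixed smoothness in the uniform norm}, arXiv:2012.11983 (2020).

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{WW} G. W. Wasilkowski and H. Wo\'zniakowski, \emph{The power of standard information for multivariate approximation in the randomized setting}, Math. Comp. 76 (2007), 965--988.

\bibitem{XR} A. Xu and M. Raginsky, \emph{Information-theoretic analysis of generalization capability of learning algorithms}, Advances in Neural Information Processing Systems 30, 2017.

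\end{thebibliography}

\end{document}
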